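\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{When Is Price Competition a Potential Game? A Classification for Regular Markets with Three or More Services}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Price competition among wireless operators is known to be an ordinal potential game when users value spectrum logarithmically. We ask which other markets have this property, or even the weaker one that profitable unilateral price changes never form a cycle. First, we take any smooth demand system for three or more services that has symmetric nonzero cross effects and meets curvature and nondegeneracy conditions. We prove that it is free of cycles, for all unit costs and all assignments of services to operators, if and only if it satisfies independence of irrelevant alternatives or has constant cross effects. These families were known to be the only ones in which a transformation of the profits always has an exact potential. Under our conditions, no other kind of ordinal potential, however irregular, adds a third family. Second, we take three or more operators with one band each, zero costs and a common smooth valuation with positive slope, and users with a reservation utility. This market is free of cycles, for all spectrum allocations and all reservation utilities, if and only if the valuation is logarithmic or affine in the spectrum per user. Under strictly diminishing returns, only the logarithm remains.
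\end{abstract}

\section{Introduction}

Suppose that a regulator licenses three frequency bands and also runs a free network of modest quality. She computes the price equilibrium for each possible plan and picks the plan she likes best. The operators make no such computation. Each of them changes his price when he finds one that pays more. The regulator would therefore like to know, at the very least, that these changes cannot go around in a circle.

Korcak, Iosifidis, Alpcan and Koutsopoulos \cite{korcak} gave such a guarantee. In their market, a user values the logarithm of his share of the spectrum and may leave for a \emph{neutral operator} that offers utility $U_0$. They showed that the pricing game has an ordinal potential for every spectrum allocation and every $U_0$. Each profitable move raises the potential, so there are no cycles.

Their proof rests on an explicit formula, and it does not say whether the guarantee belongs to the market or to the logarithm. Failing to find a similar formula for another model settles nothing. An ordinal potential only has to match the signs of the payoff differences. It may depend on the parameters in any way, and it need not be continuous.

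In this paper we determine when the guarantee holds. We do so for general regular demand systems, where an operator may hold several services, and for the market of \cite{korcak} with a general valuation. In each case there are two explicit families with a potential. Outside them, we show that some choice of the parameters produces a cycle of strictly profitable moves.

\subsection{Related Work and Contribution}

Monderer and Shapley \cite{shapley} characterized smooth exact potential games by their cross derivatives, and noted that they had no such test for ordinal potentials. An order-theoretic characterization is given in \cite{voorneveld}. Ewerhart \cite{ewerhart} obtained necessary conditions on cross derivatives by constructing small improvement cycles. The cost functions that guarantee a potential in weighted congestion games were classified in \cite{harks}. Price competition with congestion and a reservation utility was studied in \cite{acemoglu}, with a focus on efficiency.

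For oligopolies, the study of exact potentials goes back to Slade \cite{slade}. The work closest to ours is that of Nocke and Schutz \cite{nocke}. They call a function a \emph{transformed potential} if it is an exact potential after one increasing transformation has been applied to all profits. They show that the demand systems with such a potential for all costs and ownership patterns form two families. One satisfies independence of irrelevant alternatives (IIA), and the other is linear in the prices of the other products. Both families, and the fact that they have potentials, are thus known. That classification concerns potentials of a prescribed form, and leaves open whether other demand systems have ordinal potentials.

Our contribution is the following: \textbf{(i)} for regular demand systems with at least three services, we prove that the absence of improvement cycles, for all costs and ownership patterns, already forces one of these two families, \textbf{(ii)} for the market of \cite{korcak} with at least three operators, we find all smooth valuations with positive slope that exclude cycles under every choice of spectrum and $U_0$, and \textbf{(iii)} we derive consequences for markets with several bands per operator or several cells.

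Both proofs use moves that leave the mover indifferent. If these moves can undo a strict improvement, there is a cycle. The idea that inaccessibility forces integrability is due to Carath\'eodory \cite{caratheodory}, and it appears in consumer theory in the Ville axioms \cite{hurwicz}.

Section \ref{sec:model} describes the two models. Section \ref{sec:general} treats general demand and Section \ref{sec:neutral} the market with a neutral operator. Section \ref{sec:reg} gives the consequences for regulation, and Section \ref{sec:concl} concludes. The detailed proofs are in the Appendix.

\section{System Model}\label{sec:model}

Throughout, smooth means $C^\infty$.

\subsubsection{Services, Ownership and Profit}
There are $K\geq3$ services, for example frequency bands. The price vector $\lambda$ ranges over an open box $\Omega\subseteq\R^K$, and the demand is a smooth map $D:\Omega\to(0,\infty)^K$. An \emph{ownership pattern} is a partition of the services among operators. Given unit costs $c\in\R^K$, the operator who holds the set $F$ earns
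\begin{equation}
R_F(\lambda)=\sum_{k\in F}(\lambda_k-c_k)D_k(\lambda).
\end{equation}
He chooses prices in $\Omega$ that exceed his costs. We write $\partial_k=\partial/\partial\lambda_k$, and $M_k=\lambda_k+D_k/\partial_kD_k$ for the marginal revenue of service $k$. The demand is \emph{regular} if the following hold.
\begin{itemize}
\item \textbf{Assumption 1}: $\partial_jD_k=\partial_kD_j\neq0$ for all $j,k$. Every principal submatrix of order $K-1$ of the Jacobian of $D$ is negative definite.
\item \textbf{Assumption 2}: If $|F|\in\{1,K-1\}$, then for any real costs every critical point of $R_F$ in the prices of $F$ has a negative definite Hessian.
\item \textbf{Assumption 3}: For each $k$, the gradient of $M_k$ in the other prices is nonzero on a dense subset of $\Omega$.
\end{itemize}
The symmetry in Assumption 1 holds whenever $-D$ is the gradient of a surplus function. The full Jacobian may be singular, so the total demand may be fixed. Assumption 2 is the strict second-order condition. Assumption 3 says that a seller's optimal price responds to the other prices.

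We fix an open set $\mathcal{C}\subseteq\R^K$ of cost vectors that contains $M(\lambda)$ for all $\lambda\in\Omega$. One may always take $\mathcal{C}=\R^K$, and $\mathcal{C}=(0,\infty)^K$ if the marginal revenues are positive.

\subsubsection{Valuation Function and Neutral Operator}
The second model is that of \cite{korcak} with a general valuation. There are $I\geq3$ operators and a mass $N>0$ of users. Operator $i$ has spectrum $W_i>0$, has no costs, and charges $\lambda_i>0$. If he serves $n_i$ users, each of them receives
\begin{equation}
V(W_i/n_i)-\lambda_i,
\end{equation}
where $V:(0,\infty)\to\R$ is smooth and $V'>0$. The neutral operator offers $U_0\in\R$.

For $v=V(w)$ define
\begin{equation}
\ell(v)=1/w,\qquad m(v)=wV'(w),
\end{equation}
so that $\ell'/\ell=-1/m$. Put $\ell=0$ above the range of $V$ and $\ell=\infty$ below it. In the users' equilibrium everyone receives the same utility $U$, and
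\begin{equation}
n_i=W_i\,\ell(U+\lambda_i).
\end{equation}
Here $U$ is the smallest number in $[U_0,\infty)$ for which $\sum_in_i\leq N$. The payoffs $R_i=\lambda_in_i$ define the pricing game $\mathcal{G_P}$.

\subsubsection{Improvement Paths}
An \emph{improvement path} is a finite sequence of price vectors in which each step changes the prices of one operator and strictly raises his payoff. An \emph{improvement cycle} is such a path, of positive length, that ends where it starts. A function $\cP$ is an \emph{ordinal potential} if every unilateral move changes $\cP$ and the mover's payoff by amounts of the same sign. A game with an ordinal potential has no improvement cycle.

\section{Price Competition under General Demand}\label{sec:general}

Our main result shows that $K$ duopolies are enough to decide whether all ownership patterns have a potential.

\begin{thm}\label{thm:demand}
Let $D$ be a regular demand system for $K\geq3$ services. The following are equivalent.
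\begin{itemize}
\item[(a)] For every $k$ and every $c\in\mathcal{C}$, the duopoly in which one operator holds service $k$ and the other holds the rest has no improvement cycle.
\item[(b)] For every ownership pattern and every $c\in\R^K$, the pricing game has a smooth ordinal potential.
\item[(c)] On all of $\Omega$, either
\begin{equation}\label{eq:iia}
D_k=f_k(\lambda_k)\,H(\lambda)\quad\text{for all }k,
\end{equation}
with positive smooth $f_k$ and $H$, or
\begin{equation}\label{eq:lin}
D_k=f_k(\lambda_k)+\sum_{j\neq k}b_{kj}\lambda_j\quad\text{for all }k,
\end{equation}
with smooth $f_k$ and constants $b_{kj}=b_{jk}$.
\end{itemize}
\end{thm}
\begin{proof}
Clearly (b) implies (a). That (c) implies (b) is known \cite{slade,nocke}. In the IIA case \eqref{eq:iia}, take
\[
\cP=H\prod_F\sum_{k\in F}(\lambda_k-c_k)f_k(\lambda_k).
\]
This is $R_F$ times a positive factor that $F$ does not control. In case \eqref{eq:lin}, an exact potential is
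\[
\cP=\sum_FR_F-\sum_{\{j,k\}}b_{jk}(\lambda_j-c_j)(\lambda_k-c_k),
\]
where the last sum is over unordered pairs with different owners. The new implication, from (a) to (c), is proved in Sections \ref{app:inv} and \ref{app:class} of the Appendix.
\end{proof}

The idea is as follows. The large operator can move along a level set of his profit. The small operator can jump across his best response to the other price that pays the same. If there are no cycles, these moves must satisfy a Frobenius integrability condition. That condition is a polynomial in the costs of the large operator, so it holds for all real costs. Evaluating it at suitable costs gives differential equations for $D$, which we solve.

\section{Price Competition with a Neutral Operator}\label{sec:neutral}

Theorem \ref{thm:demand} does not apply to $\mathcal{G_P}$. Each operator there has a single price, the costs cannot vary, and the demand has a kink where users start to leave for the neutral operator. The only parameters we vary are the two instruments of the regulator, $W=(W_1,\ldots,W_I)$ and $U_0$.

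\begin{thm}\label{thm:val}
Fix $I\geq3$ and $N>0$, and let $V$ be smooth with $V'>0$. The following are equivalent.
\begin{itemize}
\item[(a)] For all $W$ and all $U_0\in\R$, the game $\mathcal{G_P}$ has no improvement cycle.
\item[(b)] For all $W$ and all $U_0\in\R$, the game $\mathcal{G_P}$ has an ordinal potential.
\item[(c)] $V(w)=\alpha\log w+\beta$ or $V(w)=\alpha w+\beta$, for constants $\alpha>0$ and $\beta$.
\end{itemize}
In particular, if $V$ is strictly concave, then (a) holds only for a logarithmic $V$.
\end{thm}
\begin{proof}
Clearly (b) implies (a). Assume (c). In the logarithmic case, $\alpha\log R_i$ equals $\alpha\log\lambda_i-\lambda_i-U$ up to a constant. This gives the potential of \cite{korcak},
\[
\cP=\sum_i(\alpha\log\lambda_i-\lambda_i)-U .
\]
In the affine case $R_i=\alpha W_i/(1+(U-\beta)/\lambda_i)$, with a positive denominator. Hence $(\beta-U)/\prod_j\lambda_j$ is an ordinal potential. The implication from (a) to (c) is proved in Sections \ref{app:travel} and \ref{app:second}.
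\end{proof}

The cycles occur next to the kink, where \cite{korcak} found infinitely many equilibria. There, to first order, every valuation has a potential. Two operators who take turns crossing the kink can approach it without any loss to the mover. The level of the potential at which they arrive depends, at second order, on which two operators move. Approaching with one pair and leaving with another then closes a cycle.

\section{Consequences for Regulation}\label{sec:reg}

\subsection{Several Bands per Operator}
Let band $k$ have spectrum $W_k$ and its own smooth valuation $V_k$, with $V_k'>0$. Take a box of prices on which all $K\geq3$ bands are used and $U>U_0$.

\begin{cor}\label{cor:bands}
If Assumptions 2 and 3 hold, the conditions of Theorem \ref{thm:demand} are met exactly in two cases. On the values of $w$ that occur, either $V_k(w)=\alpha\log w+\beta_k$ for all $k$, or $V_k(w)=\beta_k-\alpha_k/w$ for all $k$.
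\end{cor}
\begin{proof}
Let $m_k$ be the value of $wV_k'(w)$ at $w=W_k/D_k$, and put $a_k=D_k/m_k$. Differentiating $\sum_kD_k=N$ gives
\[
\partial_jD_k=\frac{a_ja_k}{\sum_la_l}-a_k\delta_{jk}.
\]
Assumption 1 follows by diagonal dominance. Form \eqref{eq:iia} forces $m_j=m_k$ everywhere. Since $D_j$ and $D_k$ can be varied independently, this common value is a constant $\alpha$. Form \eqref{eq:lin} forces the ratios $a_j/a_k$, and then each $a_k$, to be constant. This makes $V_k$ affine in $1/w$. The converse follows by substitution.
\end{proof}

Table \ref{tab} compares the two markets. Linear congestion, $V=\beta-\alpha n/W$, has an exact potential as long as all operators are active and $U>U_0$. By Theorem \ref{thm:val}, a regulator can create cycles in this market through her choice of spectrum and reservation utility.

\begin{table}[t]
\caption{Absence of cycles for all parameters, with a common valuation.}
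\label{tab}\centering
\begin{tabular}{ccc}
\hline\hline
$V(w)$ & Under Theorem \ref{thm:val} & Under Corollary \ref{cor:bands}\\
\hline
$\alpha\log w+\beta$ & yes & yes\\
$\alpha w+\beta$ & yes & no\\
$\beta-\alpha/w$ & no & yes\\
any other & no & no\\
\hline
\end{tabular}
\end{table}

\subsection{Small Departures from the Logarithmic Market}
With $V=\log$ and $U>U_0$, the demand is logit and is regular. Indeed, an operator who does not hold all bands has a profit with negative definite Hessian in his own loads, and $M_k=\lambda_k-1/(1-D_k/N)$. On a bounded box, small smooth perturbations remain regular. We give two examples, with $U_0$ low enough not to bind.

First, let two cells be served at the same prices, with spectrum vectors $W^1,W^2$ that are nearly but not exactly proportional. Put $Z_r=\sum_kW_k^re^{-\lambda_k}$, and pick $i,j$ with $W_i^1/W_j^1\neq W_i^2/W_j^2$. Then $D_i/D_j$ is independent of a third price $\lambda_k$ only if $Z_1/Z_2$ is. This would give $Z_1/Z_2\equiv W_k^1/W_k^2$, so the vectors would be proportional. Hence \eqref{eq:iia} fails. So does \eqref{eq:lin}, since the demand extends to a bounded analytic function on $\R^K$. Thus some ownership pattern and costs produce a cycle.

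Second, let $V_k=\alpha_k\log w$ with close but unequal $\alpha_k$. If each operator holds one band, then $\sum_k(\alpha_k\log(\lambda_k-c_k)-\lambda_k)-U$ is an ordinal potential. By Corollary \ref{cor:bands}, a merger creates cycles for some costs. In particular, the duopolies in Theorem \ref{thm:demand}(a) cannot be replaced by the pattern with one service per operator.

\section{Conclusions}\label{sec:concl}

For regular demand systems with at least three services, cycles are excluded for all costs and ownership patterns only under IIA or constant cross effects. In the market with a neutral operator and at least three operators, the logarithm is the only smooth, increasing and strictly concave valuation that excludes them under every choice of the regulator.

Our cycles use moves that overshoot the best response. They rule out every ordinal potential, but exact best responses may still converge for other reasons, such as strategic complementarity \cite{milgrom}. We have not classified markets with two services, or general demand systems under one fixed ownership pattern.

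\appendix

\subsection{Limits of Improvement Paths}\label{app:limits}

We work with continuous payoffs on open strategy sets. We may freeze some operators or restrict their strategies, since a cycle of the restricted game is a cycle of the original one.

\begin{defn}
Let $\cA(x)$ be the closure of the set of profiles reached from $x$ by improvement paths, including $x$. A continuous map $T$ on an open set of profiles is \textbf{attainable} if $T(x)\in\cA(x)$ for all $x$ in its domain. An improvement path is \textbf{full} if every player of the (restricted) game moves at least once.
\end{defn}

\begin{lem}\label{lem:limit}
(i) If $T$ is attainable and $x'\in\cA(x)$ lies in its domain, then $T(x')\in\cA(x)$.
(ii) A full path persists under small changes of its two endpoints. Hence, if $x'\in\cA(x)$ and a full path leads from $x'$ to $x''$, then a full path leads from $x$ to $x''$.
\end{lem}
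\begin{proof}
For (i), take points $x_n\to x'$ reached from $x$. Then $T(x_n)\in\cA(x_n)\subseteq\cA(x)$, and $T(x_n)\to T(x')$. For (ii), change only the first and the last strategy of each player. The finitely many strict inequalities remain true.
\end{proof}

\subsection{Invariants of the Duopoly}\label{app:inv}

In this section and the next, assume (a) of Theorem \ref{thm:demand}. Let $\Omega^*$ be the open dense set where all the gradients in Assumption 3 are nonzero. Fix $k$ and $\lambda^0\in\Omega^*$, and set $c_k=M_k(\lambda^0)$. Write $s=\lambda_k$, $y=\lambda_{-k}$ and $M=M_k$. The two profits are
\[
A=\sum_{j\neq k}(y_j-c_j)D_j,\qquad B=(s-c_k)D_k .
\]
We have $\partial_kB=(M-c_k)\,\partial_kD_k$. So at $\lambda^0$, $\partial_kB=0$ and, by Assumption 2, $\partial_k^2B<0$.

By the Morse lemma with parameters, near $\lambda^0$ there is a smooth involution $\sigma(y,s)=(y,t(y,s))$ that exchanges the two prices with equal $B$. We call it the \emph{flip}. Its fixed set $\{M=c_k\}$ is the \emph{mirror}. On the mirror,
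\[
\partial_kt=-1,\qquad \nabla_yt=-2\nabla_yM/\partial_kM\neq0 .
\]

\begin{lem}\label{lem:inv}
There are smooth functions $\phi>0$, $\psi_0$ and $\psi_j$ ($j\neq k$) of $s$ alone, such that near $\lambda^0$ the flip preserves
\begin{equation}\label{eq:inv}
\phi D_j+\psi_j\ \ (j\neq k)\quad\text{and}\quad L=\sum_{j\neq k}y_j\psi_j-\psi_0 .
\end{equation}
\end{lem}
\begin{proof}
Choose $K-2$ linear functions of $y$ that form a coordinate system together with $s$ and $t$. We work on a small cube in these coordinates. The flip exchanges $s$ and $t$ and fixes the other coordinates.

Take any line in the space of the last $K-2$ coordinates, with unit direction $e$ and parameter $u$. Restricting to it confines the large operator to a plane, and leaves a game with coordinates $(s,t,u)$. In this proof, the subscripts $s,t,u$ denote derivatives in these coordinates. Put $\bar A=A\circ\sigma$ and
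\[
X=A_u\partial_t-A_t\partial_u,\qquad \bar X=\sigma_*X=\bar A_u\partial_s-\bar A_s\partial_u .
\]

\emph{Step 1: integrability.} We claim that
\begin{equation}\label{eq:frob}
\det(X,\bar X,[X,\bar X])=0 .
\end{equation}
First let $c_{-k}$ be near $M_{-k}(\lambda^0)$, so that $c\in\mathcal{C}$ and the prices exceed the costs. Suppose that \eqref{eq:frob} fails at $x=(y,s)$. We may take $x$ off the mirror.

The flow of $X$ preserves $s$ and $A$. Where $X\neq0$ it is attainable, because the large operator can move to a slightly better point near the endpoint. The flip is attainable, because the small operator can stop just short. Since $X\neq0$ near both $x$ and $\sigma x$, the flows of $X$ and $\bar X$ are attainable near $x$ in both time directions.

Chow's theorem \cite{chow} states that, if two vector fields and their bracket span $\R^3$ at a point, their local flows connect that point to all nearby points. So $\cA(x)$ contains a neighborhood of $x$. Choose $s'$ near $s$ with $B(y,s')<B(y,s)$, and then $y'$ near $y$ with $A(y',s')<A(y,s')$. A full path leads from $(y',s')$ to $x$. Lemma \ref{lem:limit} gives a cycle, which contradicts (a).

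The left side of \eqref{eq:frob} is a polynomial in $c_{-k}$. Therefore \eqref{eq:frob} holds for all real $c_{-k}$.

\emph{Step 2: $\bar A_u$ is a multiple of $A_u$.} At a given point, $A_u$ and $A_t$ are affine in $c_{-k}$. Their linear parts are independent by Assumption 1. On the hyperplane $\Pi=\{c_{-k}:A_u=0\}$, equation \eqref{eq:frob} reads
\begin{equation}\label{eq:three}
A_t\,\bar A_u\,(\bar A_uA_{us}-\bar A_sA_{uu})=0 .
\end{equation}
At $\lambda^0$ we have $\bar A_u=A_u$ and $\bar A_s=A_t$, so on $\Pi$ the last factor is $-A_tA_{uu}$. The hyperplane contains the cost vector for which $\nabla_yA=0$, and there $A_{uu}<0$ by Assumption 2. Hence, at some nearby point of $\Pi$, the quantities $A_t$, $\bar A_s$ and the last factor of \eqref{eq:three} are all nonzero. By continuity and compactness, such a point of $\Pi$ exists for all prices near $\lambda^0$ and all $e$.

It follows that the affine function $\bar A_u$ vanishes on an open part of $\Pi$, and so on all of $\Pi$. Thus
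\[
\bar A_u=\rho A_u,
\]
with $\rho$ independent of $c_{-k}$. The linear parts give $\partial_e(D_{-k}\circ\sigma)=\rho\,\partial_eD_{-k}$. Both derivatives are linear in $e$, and $e\mapsto\partial_eD_{-k}$ is injective. So $\rho$ does not depend on $e$. It is smooth and equals $1$ on the mirror, and we may assume $\rho>0$.

\emph{Step 3: $\rho$ depends only on $(s,t)$.} Put $p=A_t$ and $q=\bar A_s/\rho$. Where $A_u\neq0$, the bracket of $\partial_t-(p/A_u)\partial_u$ and $\partial_s-(q/A_u)\partial_u$ is a multiple of $\partial_u$. By \eqref{eq:frob} it is zero. Using $p_u=A_{ut}$, this says
\[
A_u(p_s-q_t)+p\,(q_u-A_{us})=0 .
\]
Since $q_u=A_{us}+A_u\rho_s/\rho-q\rho_u/\rho$, we obtain
\begin{equation}\label{eq:flat}
A_u\Big(p_s-q_t+p\,\frac{\rho_s}{\rho}\Big)=pq\,\frac{\rho_u}{\rho}.
\end{equation}
By continuity this holds for all $c_{-k}$. At the point of $\Pi$ found in Step 2 we have $pq\neq0$. So $\rho_u=0$, for every direction $e$.

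\emph{Step 4: integration.} Now $\gamma=\bar A-\rho A$ depends only on $(s,t)$ and, affinely, on $c_{-k}$. Substituting $q=A_s+A\rho_s/\rho+\gamma_s/\rho$ in \eqref{eq:flat} gives
\[
A\,(\log\rho)_{st}+(\gamma_s/\rho)_t=0 .
\]
Differentiating in $u$ shows that both terms vanish. On $s=t$ we have $\rho=1$ and $\gamma=0$. Therefore
\[
\rho=\frac{\phi(s)}{\phi(t)},\qquad \gamma=\frac{\psi(s)-\psi(t)}{\phi(t)},
\]
where $\phi$ is independent of $c_{-k}$ and $\psi=\psi_0-\sum_{j\neq k}c_j\psi_j$. In other words, the flip preserves $\phi A+\psi$ for all $c_{-k}$. So it preserves each $\phi D_j+\psi_j$, and also $\phi\sum_{j\neq k}y_jD_j+\psi_0$. Since it fixes $y$, it preserves $L$.
\end{proof}

\subsection{Classification of the Demand}\label{app:class}

Write $S_{jk}=\partial_jD_k$. On an open set, we say that service $k$ has \emph{type I} if the vector $(S_{kj})_{j\neq k}$ is parallel to $D_{-k}$. It has \emph{type II} if this vector has a constant direction.

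\begin{lem}\label{lem:types}
Near each point of an open dense subset of $\Omega^*$, service $k$ has type I, or it has type II and the function $\phi$ of Lemma \ref{lem:inv} is constant.
\end{lem}
\begin{proof}
Call a connected set on which $s$ and $M$ are constant a \emph{leaf}. Locally the maximal leaves are hypersurfaces in $y$-space, and each lies in the mirror for one value of $c_k$. On the mirror, $\partial_k$ of any invariant function is zero. So \eqref{eq:inv} gives
\begin{equation}\label{eq:romega}
\partial_kD_{-k}=rD_{-k}+\omega,
\end{equation}
where $r=-\phi'/\phi$, $\omega_j=-\psi_j'/\phi$ and $\omega\cdot y$ are constant on each leaf. In particular, $\omega$ is normal to the leaf.

For $v\neq0$ tangent to a leaf, $\partial_v\partial_kD_{-k}=r\,\partial_vD_{-k}$ and $\partial_vD_{-k}\neq0$. Hence $r$ and $\omega$ are uniquely determined and smooth on $\Omega^*$. Locally they are functions of $(s,M)$, and subscripts $s,M$ now denote their derivatives in these variables.

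In the interior of $\{\omega=0\}$, the service has type I. It remains to treat the open set $\{\omega\neq0\}$. There the leaves lie in hyperplanes. Fix a leaf and a constant vector $v\neq0$ tangent to it. By Assumption 1, $v\cdot D_{-k}$ is strictly decreasing along the lines of direction $v$ in the leaf.

For fixed $s$, both $D_{-k}$ and $\partial_kD_{-k}=\nabla_yD_k$ are gradients. Taking the curl of \eqref{eq:romega} shows that $r_MD_{-k}+\omega_M$ is parallel to $\nabla_yM$. So on the leaf
\[
r_M\,v\cdot D_{-k}+v\cdot\omega_M=0 .
\]
Only $v\cdot D_{-k}$ varies here. Thus $r_M=0$ and $v\cdot\omega_M=0$.

Next, apply $\partial_v$ to the identity $\partial_kD_k=-D_k/(s-M)$, and use $\partial_vD_k=r\,v\cdot D_{-k}+v\cdot\omega$. On the leaf this gives
\[
\Big(r_s+r^2+\frac{r}{s-M}\Big)v\cdot D_{-k}+v\cdot\omega_s=0 .
\]
Again, the bracket and $v\cdot\omega_s$ must vanish. Since $r$ does not depend on $M$, the bracket can vanish for an interval of values of $M$ only if $r=0$. So $\phi$ is constant and $(S_{kj})_{j\neq k}=\omega$. Both $\omega_s$ and $\omega_M$ are parallel to $\omega$, so its direction is constant.
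\end{proof}

\begin{lem}\label{lem:same}
If every service has type I or II on a ball, then all have the same type.
\end{lem}
\begin{proof}
By Assumption 1, for $i\neq j$,
\begin{equation}\label{eq:nonconst}
\nabla(D_i/D_j)\neq0\quad\text{everywhere}.
\end{equation}
As $K\geq3$, two services $i,j$ share a type. Let $k$ be any other service.

If $i,j$ have type I, then $S_{ki}/(D_kD_i)$ and $S_{kj}/(D_kD_j)$ both equal $S_{ij}/(D_iD_j)$. So $S_{ki}/S_{kj}=D_i/D_j$, and by \eqref{eq:nonconst} service $k$ does not have type II. If $i,j$ have type II, then $S_{ki}/S_{ij}$ and $S_{kj}/S_{ij}$ are constant. So $S_{ki}/S_{kj}$ is constant, and $k$ does not have type I.
\end{proof}

\begin{lem}\label{lem:linear}
If the second alternative of Lemma \ref{lem:types} holds for all services on a ball, then every $S_{jk}$ with $j\neq k$ is constant there.
\end{lem}
\begin{proof}
We have $S_{jk}=\alpha_{jk}\chi$ for $j\neq k$, with one function $\chi$ and nonzero constants $\alpha_{jk}$. For distinct $j,k,l$, the identity $\partial_lS_{kj}=\partial_jS_{kl}$ gives $\alpha_{kj}\partial_l\chi=\alpha_{kl}\partial_j\chi$.

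Suppose that $\nabla\chi\neq0$ on a smaller ball. Then the partial derivatives of $\chi$ are nonzero and have constant ratios. Fix $k$ and put $b_j=\partial_j\chi/\partial_k\chi$. Then $\chi$ is a function of $Q=s+b\cdot y$, and $(\alpha_{kj})_{j\neq k}$ is proportional to $b$. So there are functions $g,f$ with
\[
S_{kj}=b_jg'(Q),\qquad D_k=g(Q)+f(s),\qquad g'g''\neq0 .
\]

Take any point of this ball as $\lambda^0$. The mirror is a graph $Q=Q^*(s)$, since $M$ depends only on $(s,Q)$ and $\nabla_yM\neq0$. We may take $\phi=1$. The flip preserves $B$, $L$ and $G=(D_j+\psi_j)/b_j$. Their derivatives $\partial_k$ vanish on the mirror, which determines $\psi_j'$ and $\psi_0'$ and gives
\begin{align*}
\partial_kG&=g'(Q)-g'(Q^*),\\
\partial_kL&=-g'(Q^*)\,(Q-Q^*),\\
\partial_kB&=g(Q)-g(Q^*)+(s-c_k)\,\partial_kG .
\end{align*}
The ratios $\partial_kB/\partial_kG$ and $\partial_kG/\partial_kL$ extend smoothly across the mirror. By the chain rule they are invariant too, so their derivatives $\partial_k$ vanish on the mirror.

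Put $\bar Q=(Q+Q^*)/2$. Up to $O((Q-Q^*)^2)$, the two ratios are
\[
\frac{g'(\bar Q)}{g''(\bar Q)}+s-c_k\qquad\text{and}\qquad-\frac{g''(\bar Q)}{g'(Q^*)} .
\]
With $\zeta=dQ^*/ds$ and $\vartheta=g'g'''/(g'')^2$, the two conditions become
\[
(1-\vartheta)\frac{1+\zeta}{2}=-1,\qquad \vartheta\,\frac{1+\zeta}{2}=\zeta .
\]
Hence $\zeta=3$ and $\vartheta=3/2$. Since $\lambda^0$ was arbitrary, $\vartheta\equiv3/2$. This integrates to $g=g_0-a/(Q-Q_0)$ with $a\neq0$.

On the mirror, $f+g+(s-c_k)(f'+g')=0$. Differentiate this along the mirror, use $\zeta=3$, and eliminate $s-c_k$. We get
\[
(2f'+4g')(f'+g')=(f+g)(f''+3g'')
\]
on an open set of pairs $(s,Q)$. For fixed $s$, both sides are rational in $Q$. The coefficient of $(Q-Q_0)^{-4}$ is $4a^2$ on the left and $6a^2$ on the right, a contradiction.
\end{proof}

\begin{proof}[Proof that (a) implies (c) in Theorem \ref{thm:demand}]
Let $\Omega_1$ be the largest open set on which all services have type I. Let $\Omega_2$ be the largest open set on which $\nabla S_{jk}=0$ for all $j\neq k$. By the last three lemmas, their union is dense in $\Omega$. At a common point of their closures we would have
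\[
\nabla(D_i/D_j)=\nabla(S_{ki}/S_{kj})=0,
\]
against \eqref{eq:nonconst}. Since $\Omega$ is connected, one of the two closures is all of $\Omega$.

If it is that of $\Omega_2$, we obtain \eqref{eq:lin}. Otherwise, every $D_k/D_j$ depends only on $(\lambda_k,\lambda_j)$. Then $\partial_k\log(D_k/D_j)$ is the same for all $j\neq k$, so it depends only on $\lambda_k$. Write it as $(\log f_k)'$. The functions $\log(D_k/f_k)$ all have the same gradient, and rescaling the $f_k$ gives \eqref{eq:iia}.
\end{proof}

\subsection{Improvement Paths along the Kink}\label{app:travel}

We now turn to $\mathcal{G_P}$, with notation independent of Sections \ref{app:inv} and \ref{app:class}. Define
\begin{gather*}
q_i=W_i\,\ell(U_0+\lambda_i),\qquad m_i=m(U_0+\lambda_i),\\
S=\sum_j\frac{q_j}{m_j},\qquad \tau_i=\frac{Sm_i}{q_i}\Big(1-\frac{m_i}{\lambda_i}\Big),\qquad \rho_i=\frac{1-\tau_i}{\tau_i}.
\end{gather*}
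The \emph{slack} is $a=N-\sum_jq_j$, and the kink is $\Sigma=\{a=0\}$. We freeze the operators $i>3$ and use $(q_1,q_2,q_3)$ as strategies, so that $\Sigma$ is a plane. We work near a point $x^0\in\Sigma$ at which
\begin{equation}\label{eq:base}
\tau_1,\tau_2,\tau_3\ \text{are distinct and lie in }(0,1).
\end{equation}

Put $h=U-U_0$. It is zero for $a\geq0$. For $a\leq0$ it is smooth and equals $-a/S+O(a^2)$. With $f(\lambda)=\log\lambda+\log\ell(U_0+\lambda)$,
\begin{equation}\label{eq:logR}
\log\frac{R_i}{W_i}=f(\lambda_i)-\int_0^h\frac{dt}{m(U_0+\lambda_i+t)} .
\end{equation}
Define an approximate potential by
\[
\cP=\sum_{i=1}^3\Psi(\lambda_i)-h,\qquad \Psi'(\lambda)=m(U_0+\lambda)f'(\lambda).
\]
For $x\in\Sigma$, bounded $\xi\in\R^3$ and small $\epsilon>0$, we have $\cP(x+\epsilon\xi)=\cP(x)+\epsilon P_x(\xi)/S+O(\epsilon^2)$, where
\[
P_x(\xi)=\sum_i\tau_i\xi_i-\max\Big(\sum_i\xi_i,0\Big).
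\]
If operator $i$ alone moves from $x+\epsilon\xi$ to $x+\epsilon\xi'$, then \eqref{eq:logR} gives
\begin{equation}\label{eq:first}
Sm_i\,\Delta\log R_i=\epsilon\big(P_x(\xi')-P_x(\xi)\big)+O(\epsilon^2).
\end{equation}
We first study the limit game, in which all three players have the payoff $P=P_x$. Let $a(\xi)=-\sum_i\xi_i$ and $\cH=\{\xi:a(\xi)>0\}$.

\begin{lem}\label{lem:pl}
Let \eqref{eq:base} hold at $x$. If $\xi,\xi'\in\cH$ and $P(\xi)<P(\xi')$, then a full path of the limit game leads from $\xi$ to $\xi'$.
\end{lem}
\begin{proof}
Player $i$ is indifferent between slack $a>0$ and slack $-a/\rho_i$, and prefers every point in between. So the flip between these two points is attainable. Let $T_{ij}:\cH\to\cH$ be the flip of $i$ followed by that of $j$. It is the restriction of a linear map that fixes the plane $a=0$ pointwise. It preserves $P$, multiplies $a$ by $\rho_j/\rho_i$, and has inverse $T_{ji}$.

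The map $Z=T_{23}\circ T_{31}\circ T_{12}$ preserves both $a$ and $P$. Hence $Z\xi=\xi+a(\xi)d$, with $d$ on the line $E=\{a=0,\ \tau\cdot\xi=0\}$. Adding the two moves of player $1$ gives
\[
d_1=\frac{(1+\rho_1)(\rho_3-\rho_2)}{\rho_1\rho_3}\neq0 .
\]
Let $T$ be whichever of $T_{12},T_{21}$ has multiplier $\kappa<1$. Then
\[
T^{-l}Z^nT^l\xi=\xi+n\kappa^la(\xi)d,\qquad n\in\mathbb{Z},\ l\geq0 .
\]
So $\cA(\xi)\cap\cH$ is invariant under all translations along $E$.

Next, apply $T^l$. Let player $1$ raise his coordinate so as to multiply the slack by some $\theta\in(0,1]$, and then apply $T^{-l-l'}$. The final slack is $\theta\kappa^{-l'}a(\xi)$, which can be any prescribed positive number. The payoff has risen by only $O(\kappa^l)$. The pair $(a,P)$ determines a point of $\cH$ up to $E$. Letting $l\to\infty$, we see that $\cA(\xi)$ contains the whole level set $\{P=P(\xi)\}\cap\cH$.

This set contains $\xi'-\delta(1,1,1)$ for some $\delta>0$. From there, the three players reach $\xi'$ by raising their coordinates in turn. Lemma \ref{lem:limit} completes the proof.
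\end{proof}

\begin{lem}\label{lem:travel}
Let $x,x'\in\Sigma$ be close enough to $x^0$, with $\cP(x)<\cP(x')$. Let $\mathcal{K}\subset\cH$ be compact and convex. For all large integers $n$ and all $\xi,\xi'\in\mathcal{K}$, a full path of the pricing game leads from $x+\xi/n$ to $x'+\xi'/n$.
\end{lem}
\begin{proof}
A path from Lemma \ref{lem:pl} persists under small changes of its base point and endpoints. By \eqref{eq:first}, it becomes an improvement path of the pricing game when it is scaled by a small $\epsilon$. By compactness, one bound on $\epsilon$ serves any compact set of triples that satisfy the hypotheses of that lemma.

The restriction of $\cP$ to $\Sigma$ has nonzero differential at $x^0$, because the $\tau_i$ are distinct. Using it as a coordinate, join $x$ to $x'$ by a smooth curve $\gamma:[0,1]\to\Sigma$ with $(\cP\circ\gamma)'>0$. Put $\xi(t)=(1-t)\xi+t\xi'$, and consider the points
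\[
\gamma(t)+\xi(t)/n,\qquad t=0,\tfrac1n,\ldots,1 .
\]
Seen from $\gamma(t)$ at scale $1/n$, two consecutive points are $\xi(t)$ and $\xi(t)+\gamma'(t)+O(1/n)$. Their payoffs in the limit game differ by $S\,(\cP\circ\gamma)'(t)+O(1/n)$. So, for large $n$, all these triples lie in one compact set of the above kind. We join the resulting paths.
\end{proof}

\subsection{The Second-Order Obstruction}\label{app:second}

Define
\begin{equation}\label{eq:mu}
\mu(\lambda)=\frac{m'(U_0+\lambda)}{2\,(\lambda-m(U_0+\lambda))},
\end{equation}
and let $\mu_i$ be its value at the price of operator $i$ in $x^0$.

\begin{lem}\label{lem:cycle}
If \eqref{eq:base} holds and $\mu_1=\mu_2\neq\mu_3$, then $\mathcal{G_P}$ has an improvement cycle.
\end{lem}
\begin{proof}
Near $x^0$, the revenue $R_i$ has positive derivative in $q_i$ on $a\geq0$ and negative derivative on $a\leq0$. So operator $i$ has a flip across $\Sigma$ that preserves $R_i$. It is an attainable involution, smooth on each closed side.

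\emph{Step 1: one flip.} Let $i$ flip from price $\lambda+\delta$, with slack $a>0$, to price $\lambda$, with $h>0$. Put $v=U_0+\lambda$. By \eqref{eq:logR},
\[
-\int_0^\delta f'(\lambda+t)\,dt=\int_0^h\frac{dt}{m(v+t)} .
\]
Since $-f'=1/m-1/\lambda$, we get $\delta=h\lambda/(\lambda-m(v))+O(h^2)$. By the midpoint rule, the flip changes $\cP$ by
\begin{align*}
\Psi(\lambda)-\Psi(\lambda+\delta)-h&=h\,\frac{m(v+\delta/2)}{m(v+h/2)}-h+O(h^3)\\
&=\mu(\lambda)h^2+O(h^3).
\end{align*}
Also $h=a/(S\rho_i)+O(a^2)$, by \eqref{eq:first}.

\emph{Step 2: two operators approach the kink.} Let $z=x^0-\eta(1,1,1)$ with $\eta>0$ small. Order a pair $\{i,j\}$ so that $\rho_j<\rho_i$, and let $T$ be the flip of $i$ followed by that of $j$. We evaluate all constants at $x^0$.

Take a point within $O(\eta)$ of $x^0$ with slack $a>0$. The map $T$ moves it by $O(a)$ and multiplies its slack by $\rho_j/\rho_i+O(\eta)$. By Step 1, it changes $\cP$ by
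\[
\Big(\frac{\mu_i-\mu_j}{S^2\rho_i^2}+O(\eta)\Big)a^2 .
\]
Hence the iterates $T^lz$ stay within $O(\eta)$ of $x^0$ and converge geometrically to a point $\pi_{ij}(z)\in\Sigma$. The convergence is uniform near $z$, so $\pi_{ij}$ is continuous there. The distance from an iterate to the limit is at most a constant times its slack. Summing the geometric series, we obtain
\begin{equation}\label{eq:foot}
\cP(\pi_{ij}z)=\cP(z)+\frac{9\eta^2}{S^2}\,\frac{\mu_i-\mu_j}{\rho_i^2-\rho_j^2}+O(\eta^3).
\end{equation}

\emph{Step 3: the cycle.} The second-order term in \eqref{eq:foot} is zero for the pair $\{1,2\}$ and nonzero for $\{1,3\}$. Fix a small $\eta$. Name the two maps $T,T'$ and their limits $\pi,\pi'$, so that $\cP(\pi z)<\cP(\pi'z)$. By continuity, there is $\delta'>0$ such that $z'=z-\delta'(1,1,1)$ satisfies $\cP(\pi z)<\cP(\pi'z')$.

There is a constant $C$ such that, for each large $n$, some iterates $T^lz$ and $(T')^{l'}z'$ have slack in $[1/n,C/n]$. They have the form $\pi z+\xi/n$ and $\pi'z'+\xi'/n$, with $\xi,\xi'$ in a fixed compact convex subset of $\cH$. By Lemma \ref{lem:travel}, a full path joins them.

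We now apply Lemma \ref{lem:limit} repeatedly. We have $T^lz\in\cA(z)$, and therefore $(T')^{l'}z'\in\cA(z)$. The inverse of $T'$ also consists of two flips, so $z'\in\cA(z)$. Finally, the three operators pass from $z'$ to $z$ by raising their $q_i$ in turn. These moves stay in $\{a>0\}$, so they form a full path. Thus a full path leads from $z$ to $z$.
\end{proof}

\begin{proof}[Proof that (a) implies (c) in Theorem \ref{thm:val}]
Fix $v$ in the range of $V$ and any
\[
\bar\lambda\in\Big(m(v),\ \frac{I}{I-1}\,m(v)\Big),
\]
and set $U_0=v-\bar\lambda$. If all prices equal $\bar\lambda$ and all $q_i=N/I$, then $\tau_i=I(1-m(v)/\bar\lambda)\in(0,1)$.

Change the price of operator $3$ to any nearby value $\lambda_3$. By choosing $W$, we can make the $q_i$ any positive numbers with sum $N$. Choose them near $N/I$ so that \eqref{eq:base} holds. Since $\mu_1=\mu_2=\mu(\bar\lambda)$, condition (a) and Lemma \ref{lem:cycle} give $\mu(\lambda_3)=\mu(\bar\lambda)$. So $\mu'(\bar\lambda)=0$, and by \eqref{eq:mu},
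\[
m''(v)\,(\bar\lambda-m(v))=m'(v)\,(1-m'(v)).
\]
For fixed $v$, this holds for an interval of values of $\bar\lambda$. Hence both sides are zero. By continuity, $m'\equiv0$ or $m'\equiv1$. Since $m'(V(w))=1+wV''(w)/V'(w)$, the valuation is logarithmic in the first case and affine in the second.
\end{proof}

\end{document}
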